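# Fractional semilinear optimal control without control bounds: bounded and unbounded optimal states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an optimal control problem without control constraints for a monotone semilinear equation driven by the integral fractional Laplacian $(-\Delta)^s$ in a bounded Lipschitz domain of $\mathbb R^n$. The running cost satisfies a sign condition, implied by convexity, but no growth condition. If $s\le n/4$, square integrable controls need not have bounded states, and we ask whether optimal ones do. We prove that every locally optimal control and its state are bounded if $s\le 1/2$, in every dimension. We prove the same for $s>n/6$ under a structural assumption on the nonlinearity, which covers monotone polynomials and exponentials. Together these ranges contain every $s\in(0,1)$ when $n\in\{2,3\}$. In them, sufficiently wide control bounds do not change the global solutions, and second order optimality conditions with a minimal gap hold in $L^2$. In contrast, for each $s>1/2$ and all sufficiently large $n$, we construct a strictly convex weighted $L^q$ tracking problem, with a linear state equation and bounded data, whose optimal state and control are unbounded.

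**Key words.** optimal control, integral fractional Laplacian, unconstrained controls, supercritical growth, weighted positivity, optimality conditions

**AMS subject classifications.** 35R11, 35B45, 49J20, 49K20, 49N60

## 1. Introduction

This article concerns the role of control bounds in the optimal control of a fractional semilinear equation. Let $n\ge2$, $s\in(0,1)$, $\alpha>0$, and let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. We wish to minimize

$$J(u,z):=\int_\Omega L(x,u(x))\,\mathrm dx+\frac\alpha2\int_\Omega|z(x)|^2\,\mathrm dx\tag{1.1}$$

over *all* $z\in L^2(\Omega)$, subject to

$$(-\Delta)^su+a(\cdot,u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\Omega^c.\tag{1.2}$$

The function $a$ is nondecreasing in $u$, and

$$(-\Delta)^sw(x):=C(n,s)\,\mathrm{p.v.}\!\int_{\mathbb R^n}\frac{w(x)-w(y)}{|x-y|^{n+2s}}\,\mathrm dy$$

is normalized to have symbol $|\xi|^{2s}$.

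Otárola [12] studied this problem with the constraints $\mathfrak a\le z\le\mathfrak b$. The hypotheses on $a$ and $L$ in his optimality theory are *local* in $u$, so both functions may grow arbitrarily fast. This is possible because the relevant states are bounded, for one of two reasons. Either the controls are bounded, or $s>n/4$, in which case every control in $L^2(\Omega)$ has a bounded state. A remark in [12, §7.3] suggests that global hypotheses are needed if $s\le n/4$. The restriction $s>n/4$ was later removed in [13] by relying on the control bounds. Bounded controls are also the setting of [2, 3]. We ask what happens when neither safeguard is present.

> *Let $s\le n/4$ and let the control be unconstrained. If the running cost does not reward large states, but is otherwise of arbitrary growth, must optimal states and controls be bounded?*

The closest result that we know is due to Casas and Wachsmuth [5]. For second order equations and a *quadratic* tracking cost, they prove that $L^2$-local solutions are bounded in every dimension. Their proof alternates between the state and adjoint equations and gains integrability at each step. For (1.1)–(1.2), with $s<n/4$ and $L$ growing like $|u|^q$, such an iteration gains integrability only if $q<2n/(n-4s)$. For $n=3$ and $s=1/4$ this means $q<3$.

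The answer to our question depends on both $s$ and $n$. All results below assume the local hypotheses (A), (B) and the sign condition (S) of section 2.1.

1. *Small orders:* If $s\le1/2$ and $n\ge2$, every locally optimal state is bounded, with an explicit pointwise bound (Theorem 5.3).

2. *Low dimensions:* If $n/6<s\le n/4$ and $a$ has the structure (D), every locally optimal state is bounded (Theorem 5.7). Hence all $s\in(0,1)$ are covered for $n\in\{2,3\}$, where (D) is needed only if $n=3$ and $1/2<s\le3/4$.

3. *Control bounds and optimality conditions:* In these cases locally optimal controls are bounded and satisfy the usual necessary conditions, and wide control bounds do not change the global solutions (Corollary 5.8). For all $n$ and $s$, the matching sufficient condition at a stationary control with bounded state gives quadratic growth in a full $L^2$-neighborhood (Theorem 4.3).

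4. *Unbounded optimal states:* For every $s>1/2$ and all large $n$, boundedness fails for a problem with $a=0$ and $L=q^{-1}b(x)(u-u_d(x))^q$ (Theorem 6.1). Here $q$ is even, $u_d$ is smooth, and $b\ge0$ has any prescribed finite smoothness. One may take $s=3/4$ and $n=11$.

Thus boundedness holds in all dimensions exactly when $s\le1/2$. We do not determine the first dimension in which it fails for a given $s>1/2$, nor whether (D) can be dropped.

Several ideas are borrowed. For $a=0$, the optimality system is an equation of order $4s$, and maximum principles generally fail above order two [1]. As a substitute we use Maz'ya's device of testing with the solution times a fundamental solution [11], which Eilertsen [7] developed for powers of the Laplacian on $\mathbb R^n$. Their inequalities do not apply here: the square of the restricted operator $(-\Delta)^s$ is not the restriction of $(-\Delta)^{2s}$, and $a$ enters the control cost. We prove instead a pointwise inequality, which is insensitive to the boundary. Unbounded solutions of higher order equations go back to [10], and our construction resembles the instability of cubic spline interpolation on geometric meshes [9]. The $L^1$ estimate in section 3 is of Brezis–Strauss type [4], and section 4.2 adapts the standard contradiction argument used in [12].

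Section 2 fixes the setting. Sections 3 and 4 treat the state equation and the control problem in $L^2(\Omega)$. Section 5 proves boundedness, and section 6 contains the counterexample.

## 2. Notation and preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Functions on $\Omega$ are extended by zero. We set $v^\pm:=\max\{\pm v,0\}$ and $T_kv:=\min\{k,\max\{-k,v\}\}$. An exponent $r\in(n/2s,\infty)$ is fixed, with conjugate $r'$.

### 2.1. Assumptions

The following conditions hold throughout, for a.e. $x\in\Omega$.

**(A)** $a$ is a Carathéodory function, of class $C^2$ in $u$, with $\partial_ua\ge0$ and $a(\cdot,0)\in L^r(\Omega)$. For each $m>0$ we have $|\partial_ua|+|\partial_u^2a|\le C_m$ when $|u|\le m$.

**(B)** $L$ is a Carathéodory function, of class $C^2$ in $u$, with $L(\cdot,0)\in L^1(\Omega)$. For each $m>0$ there is $\psi_m\in L^r(\Omega)$ with $|\partial_uL|+|\partial^2_uL|\le\psi_m(x)$ when $|u|\le m$.

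**(S)** There is $0\le\psi\in L^r(\Omega)$ with $\operatorname{sgn}(u)\,\partial_uL(x,u)\ge-\psi(x)$ for all $u\in\mathbb R$.

Conditions (A) and (B) follow from the standing hypotheses of [12]. Given (B), condition (S) holds if $L$ is convex in $u$, or if $u\,\partial_uL\ge0$ for $|u|$ larger than a constant. We may assume $\psi_m\ge\psi$, and we put $\psi_0:=\psi$. Then, for $m\ge0$,

$$L(x,v)\ge L(x,u)-\psi_m(x)|v-u|\qquad\text{if }-m\le u\le v\ \text{ or }\ v\le u\le m.\tag{2.1}$$

The next condition is used only where stated.

**(D)** $a(x,u)=a_0(u)+a_1(x,u)$, where $a_0\in C^2(\mathbb R)$ and, for some $\Lambda\ge0$,

$$a_0(0)=0,\quad a_0'\ge0,\quad u\,a_0''(u)\ge0,\qquad 0\le\partial_ua_1\le\Lambda,\quad|a_1(\cdot,0)|\le\Lambda .$$

**Remark 2.1** (examples). Let $a=a(u)\in C^2(\mathbb R)$ be nondecreasing. Suppose that on each half-line either $a'$ is bounded or $ua''\ge0$ for large $|u|$. Then (D) holds. Indeed, take $a_0(0)=a_0'(0)=0$ and $a_0''=\chi a''$, with a continuous cutoff $0\le\chi\le1$. On a half-line of the first kind, let $\chi=0$. On one of the second kind, let $\chi$ be supported in a ray where $ua''\ge0$ and equal $1$ near infinity. This covers all nondecreasing polynomials, $e^u$, and $\sinh u$.

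### 2.2. Function spaces and operators

Let $\tilde H^s(\Omega):=\{v\in H^s(\mathbb R^n):v=0\text{ a.e. in }\Omega^c\}$. Define

$$Q(v,w)(x):=\frac{C(n,s)}2\int_{\mathbb R^n}\frac{(v(x)-v(y))(w(x)-w(y))}{|x-y|^{n+2s}}\,\mathrm dy,\qquad\mathcal A(v,w):=\int_{\mathbb R^n}Q(v,w)\,\mathrm dx,$$

and $Q(v):=Q(v,v)$. Pointwise, $Q(v,w)^2\le Q(v)Q(w)$. We norm $\tilde H^s(\Omega)$ by $\|v\|_s:=\mathcal A(v,v)^{1/2}$ and denote its dual by $H^{-s}(\Omega)$. The space $\tilde H^s(\Omega)$ embeds into $L^{2^*}(\Omega)$, where $2^*:=2n/(n-2s)$. It embeds compactly into $L^2(\Omega)$ and $L^{2r'}(\Omega)$, since $2r'<2^*$.

We use two facts about nonnegative self-adjoint operators in $L^2(\Omega)$ and their closed forms.

**(F1)** If $B$ has form $\mathcal B$, then $e^{-tB}$ preserves positivity for all $t>0$ if and only if, for every $v\in D(\mathcal B)$, we have $|v|\in D(\mathcal B)$ and $\mathcal B(|v|,|v|)\le\mathcal B(v,v)$. This is the Beurling–Deny criterion [14, Theorem XIII.50].

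**(F2)** Suppose that the forms of $B_\epsilon$ increase to the form of $B$, whose domain is the set where the limit is finite. Then $f(B_\epsilon)\to f(B)$ strongly for every bounded continuous $f$ [14, Theorems S.14 and VIII.20].

Let $A$ be the operator with form $\mathcal A$, and let $G:=A^{-1}$. By (F1), $e^{-tA}$ and $G$ preserve positivity.

We call $w:\mathbb R^n\to\mathbb R$ a *weight* if it is Lipschitz, grows at most logarithmically, and is $C^2$ near $\overline\Omega$. Then $Q(w)$ is bounded in $\Omega$, and multiplication by $w$ is bounded on $\tilde H^s(\Omega)$. The truncated integrals defining $(-\Delta)^sw$ converge uniformly in $\Omega$. Hence, for $f\in L^1(\Omega)$,

$$\lim_{\delta\downarrow0}\frac{C(n,s)}2\iint_{|x-y|>\delta}\frac{(f(x)-f(y))(w(x)-w(y))}{|x-y|^{n+2s}}\,\mathrm dx\,\mathrm dy=\int_\Omega f\,(-\Delta)^sw\,\mathrm dx.\tag{2.2}$$

## 3. The state equation

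We say that $u\in\tilde H^s(\Omega)$ solves (1.2) if $a(\cdot,u)\in L^1(\Omega)$ and

$$\mathcal A(u,v)+\int_\Omega a(x,u)v\,\mathrm dx=\int_\Omega zv\,\mathrm dx\qquad\forall v\in\tilde H^s(\Omega)\cap L^\infty(\Omega).\tag{3.1}$$

The following result is contained in [12, Theorem 3.1].

**Proposition 3.1** (bounded states). *If $z\in L^r(\Omega)$, then (1.2) has a solution $u\in\tilde H^s(\Omega)\cap L^\infty(\Omega)$, and $\|u\|_s+\|u\|_{L^\infty(\Omega)}\le C\|z-a(\cdot,0)\|_{L^r(\Omega)}$ with $C$ independent of $a$ and $z$.*

**Theorem 3.2** (well-posedness in $L^2$). *For each $z\in L^2(\Omega)$, problem (1.2) has a unique solution $u=\mathcal Sz$. The map $\mathcal S$ is injective and order preserving. If $u_i=\mathcal Sz_i$, then*

$$\|u_1-u_2\|_s\le\|z_1-z_2\|_{H^{-s}(\Omega)},\qquad\|a(\cdot,u_1)-a(\cdot,u_2)\|_{L^1(\Omega)}\le\|z_1-z_2\|_{L^1(\Omega)}.\tag{3.2}$$

*In particular, $z_k\rightharpoonup z$ in $L^2(\Omega)$ implies $\mathcal Sz_k\to\mathcal Sz$ in $\tilde H^s(\Omega)$. Moreover,*

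$$u_1\ge u_2\quad\Longrightarrow\quad u_1-u_2\le G(z_1-z_2).\tag{3.3}$$

*Proof.* Given two solutions, let $v=u_1-u_2$ and $e=a(\cdot,u_1)-a(\cdot,u_2)$, so that $ev\ge0$. Testing the difference of the equations with $T_kv$ gives

$$\|T_kv\|_s^2+\int_\Omega e\,T_kv\,\mathrm dx\le(z_1-z_2,T_kv).$$

Letting $k\uparrow\infty$ proves the first bound in (3.2), and hence uniqueness. Dividing by $k$ and letting $k\downarrow0$ proves the second. Existence follows by applying Proposition 3.1 to $T_kz$ and passing to the limit with (3.2). Testing with $T_k(v^+)$ shows that $\mathcal S$ preserves order, and injectivity is clear from (3.1).

Finally, suppose $v\ge0$, so that $e\ge0$. Testing with $Gh$, where $0\le h\in L^\infty(\Omega)$, gives $(v,h)\le(z_1-z_2,Gh)$. This is (3.3). ∎

## 4. The optimal control problem

Set $j(z):=J(\mathcal Sz,z)$. By (2.1), $j$ takes values in $(-\infty,\infty]$. The problem is

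$$\min\{j(z):z\in L^2(\Omega)\}.\tag{4.1}$$

A control $\bar z$ is a *local solution* if $j(\bar z)<\infty$ and $j(\bar z)\le j(z)$ for all $z$ in an $L^2(\Omega)$-neighborhood of $\bar z$.

### 4.1. Existence of optimal controls

**Theorem 4.1** (existence). *The set of global solutions of (4.1) is nonempty and bounded in $L^2(\Omega)$.*

*Proof.* We have $j(0)<\infty$. By (2.1) and (3.2), $j(z)\ge\frac\alpha2\|z\|^2-C(1+\|z\|)$. Theorem 3.2 and Fatou's lemma, applied to $L(\cdot,u)-L(\cdot,0)+\psi|u|\ge0$, show that $j$ is weakly sequentially lower semicontinuous. ∎

### 4.2. Optimality conditions at bounded states

Let $\bar z\in L^2(\Omega)$ have a bounded state $\bar u$, and let $h\in L^2(\Omega)$. Define $\bar p,\phi_h\in\tilde H^s(\Omega)$ by

$$\mathcal A(\bar p,v)+(\partial_ua(\cdot,\bar u)\bar p,v)=\int_\Omega\partial_uL(x,\bar u)v\,\mathrm dx,\qquad\mathcal A(\phi_h,v)+(\partial_ua(\cdot,\bar u)\phi_h,v)=(h,v)$$

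for all $v\in\tilde H^s(\Omega)$. Proposition 3.1 gives

$$\|\bar p\|_{L^\infty(\Omega)}\le C\|\psi_m\|_{L^r(\Omega)}\qquad\text{if }m>\|\bar u\|_{L^\infty(\Omega)}.\tag{4.2}$$

Put $H(x,u):=L(x,u)-\bar p(x)a(x,u)$ and

$$j''(\bar z)h^2:=\alpha\|h\|^2+\int_\Omega\partial_u^2H(x,\bar u)\phi_h^2\,\mathrm dx .$$

This is a continuous quadratic form on $L^2(\Omega)$. The notation does not assert that $j$ is differentiable there.

For $z\in L^2(\Omega)$ let $v=\mathcal Sz-\bar u$. Test the difference of the state equations with $\bar p$, and the adjoint equation with $v$. The result is

$$j(z)-j(\bar z)=(\bar p+\alpha\bar z,z-\bar z)+\frac\alpha2\|z-\bar z\|^2+\int_\Omega\mathcal R(x,v)\,\mathrm dx,\tag{4.3}$$

where $\mathcal R(x,v):=H(x,\bar u+v)-H(x,\bar u)-\partial_uH(x,\bar u)v$.

**Theorem 4.2** (necessary conditions). *If $\bar z$ is a local solution with bounded state, then $\bar z=-\bar p/\alpha\in\tilde H^s(\Omega)\cap L^\infty(\Omega)$, and $j''(\bar z)h^2\ge0$ for all $h\in L^2(\Omega)$.*

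*Proof.* Let $h\in L^\infty(\Omega)$. Then $\phi_h$ is bounded, and $\bar u+t\phi_h$ is the state of

$$z_t:=\bar z+th+\big[a(\cdot,\bar u+t\phi_h)-a(\cdot,\bar u)-t\,\partial_ua(\cdot,\bar u)\phi_h\big].$$

The bracket is $O(t^2)$ in $L^\infty(\Omega)$. By (4.3), $j(z_t)-j(\bar z)=t(\bar p+\alpha\bar z,h)+O(t^2)$, so $\bar p+\alpha\bar z=0$. Dominated convergence then gives $j(z_t)-j(\bar z)=\frac{t^2}2j''(\bar z)h^2+o(t^2)$. We conclude by density. ∎

**Theorem 4.3** (sufficient conditions). *Let $\bar z$ have a bounded state. Assume that $\bar p+\alpha\bar z=0$ and that $j''(\bar z)h^2>0$ for all $h\in L^2(\Omega)\setminus\{0\}$. Then there are $\kappa,\mu>0$ such that*

$$j(z)\ge j(\bar z)+\kappa\|z-\bar z\|^2\qquad\text{for all }z\in L^2(\Omega)\text{ with }\|z-\bar z\|\le\mu .$$

*Proof.* Otherwise there are $z_k=\bar z+\delta_kh_k$ with $\|h_k\|=1$, $\delta_k\downarrow0$, and $j(z_k)-j(\bar z)\le\delta_k^2/k$. Let $v_k=\mathcal Sz_k-\bar u$ and $e_k=a(\cdot,\bar u+v_k)-a(\cdot,\bar u)$. By (3.2), along a subsequence, $h_k\rightharpoonup h$ in $L^2(\Omega)$ and $v_k/\delta_k\rightharpoonup\varphi$ in $\tilde H^s(\Omega)$. We may assume that the latter convergence also holds a.e., with a majorant in $L^{2r'}(\Omega)$.

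Let $\Omega_k=\{|v_k|>2\}$. Testing the difference of the state equations with $T_2v_k-T_1v_k$ yields

$$\int_{\Omega_k}|e_k|\,\mathrm dx\le\delta_k\,|\{|v_k|>1\}|^{1/2}\le C\delta_k^{1+2^*/2}=o(\delta_k^2).$$

Outside $\Omega_k$ we have $|e_k|\le C|v_k|$. Hence $e_k/\delta_k\to\partial_ua(\cdot,\bar u)\varphi$ in $L^1(\Omega)$, and so $\varphi=\phi_h$.

By (A), (B), and (2.1), there is $\Psi\in L^r(\Omega)$ such that $|\mathcal R(\cdot,v_k)|\le\Psi v_k^2$ outside $\Omega_k$ and $\mathcal R(\cdot,v_k)\ge-\Psi v_k^2-C|e_k|$ in $\Omega_k$. Divide (4.3) by $\delta_k^2$ and use dominated convergence to get

$$\alpha+\int_\Omega\partial_u^2H(x,\bar u)\phi_h^2\,\mathrm dx\le0 .$$

Since $\|h\|\le1$, this gives $j''(\bar z)h^2\le0$. Thus $h=0$, and then $\alpha\le0$, a contradiction. ∎

## 5. Boundedness of optimal states

Since $j$ need not be differentiable, or even finite, near a local solution, we cannot begin with an optimality system. We instead decrease the size of the *state* and estimate the cost of the control that produces the modified state.

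### 5.1. Orders $s\le1/2$

**Lemma 5.1** (truncation in $D(A)$). *Let $s\le1/2$ and $v\in D(A)$. Then $v^\pm\in D(A)$ and $(Av^+,Av^-)\le0$.*

*Proof.* The operator $B_\epsilon=(I-\epsilon\Delta)^{-1}$ is a positivity preserving contraction on $L^2(\mathbb R^n)$. For $0<\sigma\le1$, the Taylor coefficients of $1-(1-x)^\sigma$ are nonnegative and sum to one. Hence $(I-B_\epsilon)^\sigma=I-P_\sigma$, where $P_\sigma$ preserves positivity.

Let $\Pi$ be multiplication by the indicator of $\Omega$, and consider $A_\epsilon:=\epsilon^{-s}\Pi(I-P_s)\Pi$ on $L^2(\Omega)$. Since $2s\le1$, we have $(I-P_s)^2=I-P_{2s}$, and so

$$\epsilon^{2s}A_\epsilon^2=I-\Pi P_{2s}\Pi-\Pi P_s(I-\Pi)P_s\Pi .$$

The two subtracted operators are bounded and preserve positivity. Therefore $e^{-tA_\epsilon^2}$ preserves positivity.

The form of $A_\epsilon$ is given by the Fourier multiplier $|\xi|^{2s}(1+\epsilon|\xi|^2)^{-s}$, so it increases to $\mathcal A$ as $\epsilon\downarrow0$. By (F2), $e^{-tA^2}$ preserves positivity. The form of $A^2$ is $\|Av\|^2$, with domain $D(A)$. Thus (F1) gives $|v|\in D(A)$ and $\|A|v|\|\le\|Av\|$, which is the assertion. ∎

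**Lemma 5.2** (minimum of two states). *Let $s\le1/2$ and $z,\zeta\in L^2(\Omega)$. There is $\xi\in L^2(\Omega)$ such that*

$$\mathcal S(z-\xi)=\min\{\mathcal Sz,\mathcal S\zeta\},\qquad\|\xi\|^2\le(z-\zeta,\xi),\qquad G\xi\ge(\mathcal Sz-\mathcal S\zeta)^+ .$$

*Proof.* First let $z$ and $\zeta$ be bounded. Set $v=\mathcal Sz-\mathcal S\zeta$ and $e=a(\cdot,\mathcal Sz)-a(\cdot,\mathcal S\zeta)\in L^\infty(\Omega)$. Then $v\in D(A)$ and $Av+e=z-\zeta$. Define

$$\xi:=Av^++e^+,\qquad\xi':=Av^-+e^- .$$

Monotonicity of $a$ gives $e^+=a(\cdot,\mathcal Sz)-a(\cdot,\mathcal Sz-v^+)$. Hence $\mathcal S(z-\xi)=\mathcal Sz-v^+$, which is the first assertion.

Since $Av^\pm=\lim_{t\downarrow0}t^{-1}(v^\pm-e^{-tA}v^\pm)$ in $L^2(\Omega)$, we have $Av^\pm\le0$ a.e. on $\{v^\pm=0\}$. The function $e^\mp$ vanishes outside this set. Together with Lemma 5.1, this yields $(\xi,\xi')\le0$. As $\xi-\xi'=z-\zeta$, the second assertion follows.

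For general $z$ and $\zeta$, apply this to $T_kz$ and $T_k\zeta$. The resulting $\xi_k$ are bounded in $L^2(\Omega)$. Any weak cluster point has the first two properties, by Theorem 3.2 and weak lower semicontinuity of the norm. The third property follows from the first and (3.3). ∎

**Theorem 5.3** (boundedness: $s\le1/2$). *Let $n\ge2$ and $s\le1/2$, and assume (A), (B), and (S). Put $m=\|\mathcal S0\|_{L^\infty(\Omega)}$. The state $\bar u$ of any local solution $\bar z$ satisfies*

$$|\bar u-\mathcal S0|\le\alpha^{-1}G^2\psi_m\quad\text{a.e. in }\Omega.\tag{5.1}$$

*In particular, $\bar u\in L^\infty(\Omega)$.*

*Proof.* Here $r>2$, so $\psi_m\in L^2(\Omega)$. For $t\ge0$, let $\zeta_t=G(\alpha^{-1}\psi_m+t)$ and $y_t=\mathcal S\zeta_t$. Then $y_t\ge\mathcal S0\ge-m$. Let $\xi_t$ be given by Lemma 5.2 for the pair $(\bar z,\zeta_t)$. That lemma yields

$$\|\xi_t\|^2+\alpha^{-1}\int_\Omega\psi_m(\bar u-y_t)^+\,\mathrm dx+t\|G\xi_t\|_{L^1(\Omega)}\le(\bar z,\xi_t).\tag{5.2}$$

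$\boxed1$ By (2.1) and (5.2),

$$j(\bar z)-j(\bar z-\xi_t)\ge\alpha(\bar z,\xi_t)-\frac\alpha2\|\xi_t\|^2-\int_\Omega\psi_m(\bar u-y_t)^+\,\mathrm dx\ge\frac\alpha2\|\xi_t\|^2 .$$

Local optimality therefore forces $\xi_t=0$, and thus $\bar u\le y_t$, whenever $\|\xi_t\|$ is small enough.

$\boxed2$ By (5.2), $\|\xi_t\|\le\|\bar z\|$, and $G\xi_t\to0$ in $L^1(\Omega)$ as $t\uparrow\infty$. Since $G$ is injective, $\xi_t\rightharpoonup0$. Using (5.2) again gives $\|\xi_t\|\to0$. Hence $\bar u\le y_t$ for large $t$.

$\boxed3$ Since $t\mapsto y_t$ is continuous, there is a least $t_0\ge0$ with $\bar u\le y_{t_0}$. Suppose $t_0>0$. Any weak cluster point $\xi$ of $\xi_t$ as $t\uparrow t_0$ satisfies $\mathcal S(\bar z-\xi)=\min\{\bar u,y_{t_0}\}=\bar u$, so $\xi=0$. By (5.2), $\|\xi_t\|\to0$. Step 1 then gives $\bar u\le y_t$ for some $t<t_0$, a contradiction.

Thus $\bar u\le y_0\le\mathcal S0+G\zeta_0$, by (3.3). The lower bound follows on replacing $a$, $L$, $\bar z$ by $-a(x,-u)$, $L(x,-u)$, $-\bar z$. Finally, $G^2\psi_m$ is bounded by Proposition 3.1. ∎

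If $a(\cdot,0)=0$, then (5.1) reads $|\bar u|\le\alpha^{-1}G^2\psi$. Equality holds for $a=0$ and $L=-\psi u$.

### 5.2. Orders $n/6<s\le n/4$

For $0<\sigma<n$, let $E_\sigma(x)=c_\sigma|x|^{\sigma-n}$ be the Riesz kernel with Fourier transform $|\xi|^{-\sigma}$. Then $(-\Delta)^sE_{2s}=\delta_0$, and $(-\Delta)^sE_\sigma=E_{\sigma-2s}$ for $2s<\sigma<n$ [8, Chapter I, §1]. In other words,

$$(-\Delta)^s|x|^{-\beta}=\gamma(\beta)|x|^{-\beta-2s},\qquad\gamma(\beta)=4^s\frac{\Gamma(\frac\beta2+s)\,\Gamma(\frac{n-\beta}2)}{\Gamma(\frac\beta2)\,\Gamma(\frac{n-\beta}2-s)}>0,\tag{5.3}$$

for $0<\beta<n-2s$. Dividing by $\beta$ and letting $\beta\downarrow0$ shows that $(-\Delta)^s\log(1/|x|)$ is a positive multiple of $|x|^{-2s}$.

If $n=4s$, we accordingly set $E_{4s}(x):=c\log(R/|x|)$, with $c>0$ chosen so that $(-\Delta)^sE_{4s}=E_{2s}$. The radius $R\ge2\operatorname{diam}\Omega$ is fixed in the next proof.

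Given $0\le\rho\in C_0^\infty(\Omega)$, define

$$w:=E_{4s}*\rho,\qquad g:=E_{2s}*\rho .$$

Then $w$, $w^+$, and $g$ are weights, $w\ge0$ near $\overline\Omega$, and

$$(-\Delta)^sw=g\ge0,\qquad(-\Delta)^sg=\rho .$$

The threshold $n/6$ arises because, for $4s<n<6s$, the *square* of $E_{4s}$ is strictly $s$-superharmonic.

**Lemma 5.4** (pointwise bounds). *Let $n/6<s\le n/4$. There is $\theta\in(0,1)$, independent of $\rho$, such that*

$$Q(w)\le\theta\,wg,\qquad0\le(-\Delta)^sw^+\le g\qquad\text{in }\Omega.\tag{5.4}$$

*Proof.* We first show that $Q(E_{4s})\le\theta E_{4s}E_{2s}$ for $0<|x|\le\operatorname{diam}\Omega$.

Let $\beta:=n-4s>0$. The hypothesis $n<6s$ says that $2\beta<n-2s$. The identity $2Q(E)=2E(-\Delta)^sE-(-\Delta)^s(E^2)$ and (5.3) give

$$Q(E_{4s})=\theta E_{4s}E_{2s},\qquad\theta=1-\frac{\gamma(2\beta)}{2\gamma(\beta)}<1 .$$

If $n=4s$, scaling shows that $Q(E_{4s})$ is a multiple of $E_{2s}$, with a factor independent of $R$. The claim then holds with $\theta=1/2$ for large $R$.

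The Minkowski and Cauchy–Schwarz inequalities now yield, in $\Omega$,

$$Q(w)^{1/2}\le\rho*Q(E_{4s})^{1/2}\le\sqrt\theta\,\rho*(E_{4s}E_{2s})^{1/2}\le(\theta wg)^{1/2}.$$

The second assertion is immediate if $n>4s$, because $w^+=w$. Let $n=4s$. For $x\in\Omega$,

$$(-\Delta)^sw^+(x)=g(x)-C(n,s)\int_{\mathbb R^n}\frac{w^-(y)}{|x-y|^{n+2s}}\,\mathrm dy .$$

Since $w^-\le E_{4s}^-*\rho$, the integral is at most $CR^{-2s}\|\rho\|_{L^1(\Omega)}$. On the other hand, $g\ge c(\operatorname{diam}\Omega)^{-2s}\|\rho\|_{L^1(\Omega)}$ in $\Omega$. It suffices to enlarge $R$. ∎

**Proposition 5.5** (weighted inequality). *Let $n/6<s\le n/4$ and $u\in D(A)$. Then $wu\in D(A)$ and*

$$A(wu)=wAu+gu-2Q(u,w).\tag{5.5}$$

*Moreover, for every $z\in L^2(\Omega)$,*

$$\int_\Omega\big(wz^2-2zQ(u,w)+g\,uAu\big)\,\mathrm dx\ge(1-\theta)\int_\Omega wz^2\,\mathrm dx+\frac12\int_\Omega\rho u^2\,\mathrm dx.\tag{5.6}$$

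*Proof.* Write $[f]=f(x)-f(y)$. For $v\in\tilde H^s(\Omega)$, we have

$$[wu][v]=[u][wv]+[w][uv]-(v(x)+v(y))[u][w],$$

$$[u][gu]=\tfrac12(g(x)+g(y))[u]^2+\tfrac12[g][u^2].$$

Integrate against the kernel of $\mathcal A$ and use (2.2). The first identity gives (5.5), because $|Q(u,w)|\le CQ(u)^{1/2}\in L^2(\Omega)$. The second gives

$$\int_\Omega g\,uAu\,\mathrm dx=\int_{\mathbb R^n}g\,Q(u)\,\mathrm dx+\frac12\int_\Omega\rho u^2\,\mathrm dx .$$

By (5.4), $2|zQ(u,w)|\le2|z|(\theta wg\,Q(u))^{1/2}\le\theta wz^2+g\,Q(u)$ in $\Omega$. This proves (5.6). ∎

We shall compare $u$ with $(1-tw)u$. Since $ua_0'(u)$ need not be integrable, we cannot simply differentiate $a_0((1-tw)u)$ in $t$. The next lemma shows that the problematic part has a favorable sign. Its proof combines the idea of the Córdoba–Córdoba inequality [6] with the monotonicity of saddle functions [15].

**Lemma 5.6** (the nonlinear defect). *Let $n/6<s\le n/4$, let $a_0$ be as in (D), and let $u\in D(A)$ satisfy $a_0(u)\in L^2(\Omega)$. For $t>0$ such that $tw^+\le1/2$, set*

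$$d_t:=(1-tw)a_0(u)-a_0((1-tw)u).$$

*Then $ud_t\ge0$. Moreover, $\|d_t\|\to0$ as $t\downarrow0$, and $\liminf_{t\downarrow0}t^{-1}(Au,d_t)\ge0$.*

*Proof.* For $\sigma\in\mathbb R$ and $\tau\in[0,1/2]$, let

$$F(\sigma,\tau):=(1-\tau)a_0(\sigma)-a_0((1-\tau)\sigma),\qquad\omega(\sigma,\tau):=|a_0(\sigma)-a_0((1-\tau)\sigma)|.$$

On each half-line, $a_0'$ is nondecreasing in $|\sigma|$, and hence so is $\omega$. Also $F(0,\tau)=0$, $|F|\le|a_0(\sigma)|$, and

$$\partial_\sigma F\ge0,\qquad\sigma\,\partial_\tau^2F\le0,\qquad\operatorname{sgn}(\sigma)\,\partial_\tau F=|\sigma|a_0'((1-\tau)\sigma)-|a_0(\sigma)|\ge-\omega .$$

The first two assertions follow, the second by dominated convergence.

Fix $k$ and put $\Phi(\sigma,\tau):=\int_0^\sigma F(T_k\eta,\tau)\,\mathrm d\eta$. This function is convex in $\sigma$ and concave in $\tau$, and $\partial_\tau\Phi\ge-|\sigma|\omega$. With $\Phi_{il}=\Phi(\sigma_i,\tau_l)$, convexity and concavity give

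$$\begin{aligned}(\sigma_1-\sigma_2)\big(\partial_\sigma\Phi(\sigma_1,\tau_1)-\partial_\sigma\Phi(\sigma_2,\tau_2)\big)&\ge\Phi_{11}-\Phi_{21}+\Phi_{22}-\Phi_{12}\\&\ge(\tau_1-\tau_2)\big(\partial_\tau\Phi(\sigma_1,\tau_1)-\partial_\tau\Phi(\sigma_2,\tau_2)\big).\end{aligned}$$

Take for $(\sigma_1,\tau_1)$ and $(\sigma_2,\tau_2)$ the values of $(u,tw^+)$ at $x$ and $y$. The function $F(T_ku,tw^+)$ belongs to $\tilde H^s(\Omega)$. The function $\partial_\tau\Phi(u,tw^+)$ is integrable and vanishes outside $\Omega$. Integrating, and using (2.2) and (5.4), we find

$$(Au,F(T_ku,tw))\ge t\int_\Omega\partial_\tau\Phi(u,tw)\,(-\Delta)^sw^+\,\mathrm dx\ge-t\,\|g\|_{L^\infty(\Omega)}\|u\|\,\|\omega(u,tw)\|.$$

As $k\uparrow\infty$, the left-hand side tends to $(Au,d_t)$. Finally, $\|\omega(u,tw)\|\to0$ as $t\downarrow0$, by dominated convergence. ∎

**Theorem 5.7** (boundedness: $s>n/6$). *Let $n/6<s\le n/4$, and assume (A), (B), (S), and (D). The state $\bar u$ of any local solution $\bar z$ satisfies*

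$$\|\bar u\|_{L^\infty(\Omega)}\le C(1+\|\bar z\|),$$

*where $C$ is independent of $\bar z$ and depends on $L$ only through $\|\psi\|_{L^r(\Omega)}$. If $a_1=0$, then*

$$\|\bar u\|_{L^\infty(\Omega)}\le2\alpha^{-1}\|E_{4s}*\psi\|_{L^\infty(\Omega)}.\tag{5.7}$$

*Proof.* We drop the bars and argue in four steps.

$\boxed1$ Testing (3.1) with $a_0(T_ku)$ gives $\|a_0(T_ku)\|\le\|z\|+\Lambda|\Omega|^{1/2}$. Hence $a_0(u)$ and $a(\cdot,u)$ belong to $L^2(\Omega)$, and $u\in D(A)$.

$\boxed2$ Fix $\rho$. For small $t>0$, let $u_t=(1-tw)u$ and $z_t=Au_t+a(\cdot,u_t)$, so that $\mathcal Sz_t=u_t$. Set

$$\hat z_t:=z_t+d_t=Au-tA(wu)+(1-tw)a_0(u)+a_1(\cdot,u_t).$$

By (5.5) and dominated convergence, we have in $L^2(\Omega)$

$$\frac{z-\hat z_t}t\to\eta:=wz+gu-2Q(u,w)+w\chi,\qquad\chi:=u\,\partial_ua_1(\cdot,u)-a_1(\cdot,u).$$

Here $|\chi|\le\Lambda(1+|u|)$. Since $\|d_t\|\to0$, we also have $z_t\to z$. Local optimality and (2.1) imply, for small $t$,

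$$\frac{2t}\alpha\int_\Omega w\psi|u|\,\mathrm dx\ge\|z\|^2-\|z_t\|^2\ge\|z\|^2-\|\hat z_t\|^2+2(z_t,d_t).\tag{5.8}$$

Now write

$$(z_t,d_t)=(Au,d_t)-t(A(wu),d_t)+(a(\cdot,u_t),d_t).$$

By Lemma 5.6, the sum of the first two terms is at least $-o(t)$. Since $ud_t\ge0$,

$$a(\cdot,u_t)d_t\ge(|a_0(u/2)|-\Lambda)|d_t|.$$

On each half-line, $a_0$ is either unbounded or identically zero, and in the latter case $d_t=0$ for the corresponding values of $u$. So the right-hand side can be negative only where $|u|$ is below a constant determined by $a_0$ and $\Lambda$. There, $|d_t|\le C_0tw$, with $C_0=C_0(a_0,\Lambda)$. Dividing (5.8) by $2t$ and letting $t\downarrow0$, we obtain

$$(z,\eta)\le\int_\Omega w\,(\alpha^{-1}\psi|u|+\Lambda C_0)\,\mathrm dx.\tag{5.9}$$

$\boxed3$ Monotonicity gives $zu\ge uAu-\Lambda|u|$. By (5.6) and Young's inequality,

$$(z,\eta)\ge\frac12\int_\Omega\rho u^2\,\mathrm dx-\Lambda\int_\Omega g|u|\,\mathrm dx-\frac{\Lambda^2}{4(1-\theta)}\int_\Omega w(1+|u|)^2\,\mathrm dx .$$

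Combine this with (5.9). Since $\rho\ge0$ is arbitrary, Fubini's theorem shows that, a.e. in $\Omega$,

$$\frac{u^2}2\le E_{4s}*\Big[\mathbf 1_\Omega\Big(\frac{\psi|u|}\alpha+\Lambda C_0+\frac{\Lambda^2(1+|u|)^2}{4(1-\theta)}\Big)\Big]+\Lambda\,E_{2s}*|u|.\tag{5.10}$$

$\boxed4$ For $|x|\le\operatorname{diam}\Omega$ we have $1+E_{4s}\le CE_{2s}$. Therefore $U:=1+u^2$ satisfies

$$U\le E_{2s}*(\Psi U)\quad\text{in }\Omega,\qquad\Psi:=C(1+\psi)\mathbf 1_\Omega\in L^r(\Omega).$$

Convolution with $E_{2s}$ maps $L^{p_1}(\Omega)$ into $L^{p_2}(\Omega)$ whenever $1\le p_1\le p_2\le\infty$ and $1/p_1-1/p_2<2s/n$. Start from $U\in L^{r'}(\Omega)$. Each use of the inequality lowers the reciprocal of the integrability exponent of $U$ by $\frac12(\frac{2s}n-\frac1r)$, until it reaches zero. Thus

$$\|U\|_{L^\infty(\Omega)}\le C\|U\|_{L^{r'}(\Omega)}\le C(1+\|z\|^2).$$

If $a_1=0$, we may take $\Lambda=0$, and (5.7) follows from (5.10). ∎

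### 5.3. Redundancy of the control bounds

**Corollary 5.8** (bounded optimal controls). *Assume (A), (B), (S), and one of the following:*

- *$s\le1/2$;*
- *$s>n/6$ and (D) holds;*
- *$s>n/4$.*

*Then every local solution of (4.1) is bounded, has a bounded state, and satisfies the conclusions of Theorem 4.2. Moreover, there is $M>0$ such that, if $\mathfrak a\le-M$ and $\mathfrak b\ge M$, adding the constraints $\mathfrak a\le z\le\mathfrak b$ to (4.1) does not change its set of global solutions.*

*Proof.* The state is bounded by Theorem 5.3 or 5.7. If $s>n/4$, use instead Proposition 3.1 with exponent $\min\{r,2\}$. Theorem 4.2 therefore applies.

By Theorem 4.1, the bound on the state is uniform over all global solutions. By (4.2), these solutions then satisfy $\|\bar z\|_{L^\infty(\Omega)}\le M$ for a common $M$. They are thus admissible for the constrained problem, and the two problems have the same minimizers. ∎

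## 6. An unbounded optimal state

For $s\in(1/2,1)$ define

$$\Theta(n,s):=\frac{\Gamma(2s)\,\Gamma(\frac n2+2s-1)}{\Gamma(\frac n2)\,\Gamma(4s-1)} .$$

For fixed $s$, this quantity grows like $n^{2s-1}$, so $\Theta(n,s)>2$ for all large $n$. For instance, $\Theta(11,3/4)=128/63$, and $\Theta(9,s)\to9/4$ as $s\uparrow1$.

**Theorem 6.1** (failure of boundedness). *Let $s\in(1/2,1)$ and $n\ge9$ satisfy $\Theta(n,s)>2$. Let $\Omega\subset\mathbb R^n$ be any bounded Lipschitz domain, $\alpha>0$, and $\ell\in\mathbb N$. There exist an even integer $q$, a function $0\le b\in C_0^\ell(\Omega)$, and $u_d\in C_0^\infty(\Omega)$ with the following property. For*

$$a=0,\qquad L(x,u)=q^{-1}b(x)(u-u_d(x))^q,$$

*problem (4.1) has exactly one local solution $\bar z$, and both $\bar z$ and its state are unbounded above and below. These data satisfy (A), (B), (S), and (D).*

*Proof.* We may assume $0\in\Omega$. We place charges of alternating sign on concentric shells, in such a way that their potential has the sign opposite to the charge on each small shell.

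$\boxed1$ *One shell.* Let $W_0(x)$ be the mean of $|x-y|^{4s-n}$ over the sphere $|y|=1$. This function is continuous because $4s>1$, and $W_0(0)=1$. For $|x|=1$, a beta integral and the duplication formula give

$$W_0(x)=2^{4s-2}\frac{\Gamma(\frac n2)\,\Gamma(2s-\frac12)}{\sqrt\pi\,\Gamma(\frac n2+2s-1)}=\frac1{\Theta(n,s)}<\frac12 .$$

Mollify the surface measure and normalize it. This produces $0\le\nu_0\in C_0^\infty(\mathbb R^n)$, with support $K\subset\{\frac12<|x|<2\}$, such that $W:=E_{4s}*\nu_0$ satisfies

$$W(0)=1,\qquad\max_KW<\tfrac12,\qquad|D^iW(x)|\le C_i(1+|x|)^{4s-n-i}\quad(i\ge0).\tag{6.1}$$

Fix $\lambda>1$ such that $3c:=(1+\lambda)^{-1}-\max_KW>0$.

$\boxed2$ *Infinitely many shells.* Note that $n>8s$. Let $\epsilon\in(0,\frac14)$ be so small that $\overline{B(0,2\epsilon)}\subset\Omega$ and $\lambda\epsilon^{n/2-4s}\le\frac12$. Define

$$\nu(x):=\sum_{k\ge1}(-\lambda)^k\epsilon^{-4sk}\nu_0(\epsilon^{-k}x),\qquad Z:=E_{2s}*\nu,\qquad V:=E_{4s}*\nu=\sum_{k\ge1}(-\lambda)^kW(\epsilon^{-k}\,\cdot).$$

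The series for $\nu$, $Z$, and $V$ converge in $L^2(\mathbb R^n)$. The shells $K_k:=\epsilon^kK$ are disjoint, and $(-1)^k\nu\ge0$ on $K_k$. For $y\in K$, (6.1) gives

$$\begin{aligned}(-\lambda)^{-k}V(\epsilon^ky)&=W(y)+\sum_{i=1}^{k-1}(-\lambda)^{-i}W(\epsilon^iy)+\sum_{i\ge1}(-\lambda)^iW(\epsilon^{-i}y)\\&\le\max_KW-\frac1{1+\lambda}+\lambda^{-k}+C\epsilon,\end{aligned}$$

with $C$ independent of $k$ and $\epsilon$. Fix $\epsilon$ so that also $C\epsilon\le c$. Termwise differentiation shows that $V$ is smooth away from the origin, and that $|D^iV|\le C_i\lambda^k\epsilon^{-ik}$ on $K_k$.

$\boxed3$ *The state.* Put $\bar z:=G\nu$ and $\bar u:=G\bar z=\mathcal S\bar z$. In the sense of distributions in $\Omega$,

$$(-\Delta)^s(\bar z-Z)=0,\qquad(-\Delta)^s(\bar u-V)=\bar z-Z .$$

A function $v\in L^2(\mathbb R^n)$ is smooth on any open set where $(-\Delta)^sv$ is smooth. Indeed, cutting off the symbol near $\xi=0$ gives an elliptic pseudodifferential operator and changes $(-\Delta)^sv$ by a smooth function. Applying this twice, we obtain $\bar u-V\in C^\infty(\Omega)$. By step 2, there is $k_1$ such that

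$$(-1)^k\bar u\le-c\lambda^k,\qquad|D^i\bar u|\le C_i\lambda^k\epsilon^{-ik}\qquad\text{on }K_k,\quad k\ge k_1.\tag{6.2}$$

Thus $\bar u$ is unbounded above and below. So is $\bar z$, because $G$ preserves positivity and $G1$ is bounded.

$\boxed4$ *The cost.* The function $\bar u$ is bounded on each of the finitely many shells with $k<k_1$. We can therefore choose $u_d\in C_0^\infty(\Omega\setminus\{0\})$ that vanishes on $K_k$ for $k\ge k_1$ and satisfies $(-1)^k(u_d-\bar u)>0$ on every $K_k$. For even $q$, set

$$b:=\frac{\alpha\nu}{(u_d-\bar u)^{q-1}}\ \text{ on }\bigcup_kK_k,\qquad b:=0\ \text{ elsewhere}.$$

Then $b\ge0$, and $b$ is smooth away from the origin. By (6.2),

$$|D^ib|\le C_{i,q}\,\lambda^{-(q-2)k}\epsilon^{-(4s+i)k}\qquad\text{on }K_k,\quad k\ge k_1 .$$

Choose $q$ with $\lambda^{q-2}\ge\epsilon^{-4s-\ell-1}$. Then $|D^ib(x)|\le C|x|^{\ell+1-i}$ for $i\le\ell$, so $b\in C_0^\ell(\Omega)$. The resulting $L$ satisfies (B). It is convex in $u$, and hence satisfies (S).

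$\boxed5$ *Optimality.* By construction,

$$\partial_uL(\cdot,\bar u)=-\alpha\nu\in L^2(\Omega),\qquad L(\cdot,\bar u)=\tfrac\alpha q\,\nu\,(u_d-\bar u)\in L^1(\Omega).$$

For every $z\in L^2(\Omega)$, convexity and $\bar z=G\nu$ yield

$$j(z)-j(\bar z)\ge-\alpha(\nu,G(z-\bar z))+\alpha(\bar z,z-\bar z)+\frac\alpha2\|z-\bar z\|^2=\frac\alpha2\|z-\bar z\|^2 .$$

So $\bar z$ is the unique global solution. Since $j$ is convex, it is the only local solution. ∎

For these data, every choice of finite control bounds strictly increases the optimal value.

**Remark 6.2** (remaining cases). Our results leave open the pairs $(n,s)$ with $1/2<s\le n/6$ that Theorem 6.1 does not cover. All of them have $n\ge4$. For $\max\{1/2,n/6\}<s\le n/4$, we also do not know whether boundedness persists for monotone nonlinearities that fail (D).
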